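\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\rd}{{\mathrm d}}
\newcommand{\KL}{{\mathrm{KL}}}
\newcommand{\Hess}{{\mathrm{Hess}}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title[Short-time breakdown of forward Euler]{Forward Euler for the KL gradient flow can break down in arbitrarily short time unless the data are Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the forward-Euler discretization of the Wasserstein gradient flow of the KL divergence stays well defined for a positive time along all small step sizes. The dimension is arbitrary, the initial and target potentials are smooth, and one of the two is an entire function. We prove that this happens exactly when the two densities are Gaussian up to a common factor. For all other data, and any $p>1/2$, there is a finite sequence of steps with $\sum h_k^p$ arbitrarily small after which the Wasserstein gradient no longer exists. The exponent $1/2$ is sharp.
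\end{abstract}

\maketitle

\noindent\textbf{Keywords.} optimal transport, gradient flows, forward Euler, rigidity

\section{Introduction}
Sampling from a density $e^{-U}$ on $\R^d$ is often posed as the minimization of $F(\rho)=\KL(\rho\vert e^{-U})$. The Wasserstein gradient flow of $F$ is the Fokker--Planck equation
\begin{equation}\label{eqn:GF}
\partial_t\rho=\nabla\cdot\big(\rho\nabla(\ln\rho+U)\big)\,.\tag{WGF}
\end{equation}
Moving each particle along its current velocity for a time $h_k$ gives the forward-Euler scheme, also called Wasserstein gradient descent:
\begin{equation}\label{eqn:FE}
\rho_{k+1}=\big(\Id+h_k\nabla(V_k-U)\big)_\sharp\rho_k\,,\qquad\rho_k=e^{-V_k}\,.\tag{FE}
\end{equation}

Xu and Li~\cite{XL24,XL25} showed that an iterate of~\eqref{eqn:FE} can leave the set on which $F$ has a Wasserstein gradient. Each of their two examples has a visible cause. In the first, $\Hess[U]$ is unbounded, and the map folds at a distance of order $h^{-1/2}$ from the origin. In the second, $V_0$ is not $\mathcal C^2$. Their general result, that a step consumes two derivatives, places no restriction on $\mathcal C^\infty$ data. They nevertheless suggested that the failure is universal. The question underneath is a basic one for any time integrator: \emph{for which data does the scheme run for a positive time, provided only that the steps are small?}

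We answer this question in every dimension, for smooth $U$ and $V_0$ of which at least one is entire. The scheme has this property only if $\rho_0$ and $e^{-U}$ are Gaussian up to a common factor, in which case all its maps are affine. For any other data, finitely many steps of arbitrarily small total length produce the breakdown found in~\cite{XL24}. In particular, this happens from a Gaussian start for \emph{every} smooth non-Gaussian target, and with a Gaussian target for \emph{every} smooth positive non-Gaussian start. Log-concavity, bounds on derivatives and closeness to equilibrium do not help. We also find the exact threshold. The sum $\sum h_k^p$ can be made arbitrarily small for each $p>1/2$, whereas a natural class of analytic data survives all sequences with $\sum\sqrt{h_k}$ small. The failing steps depend on the data, and we do not claim that they can be taken equal.

This contrasts with the implicit scheme of~\cite{JKO98}, which for convex $U$ converges along all partitions of vanishing mesh~\cite[Chapter 4]{AGS08}. Convergence results for the explicit scheme rely on dissipativity and stability hypotheses~\cite{CSS23}, or on consistency or regularity hypotheses~\cite{AHMP24,TCT26}. The Gaussian case can be computed in closed form~\cite{W18,AHMP24}. Our theorem explains its special role. In our setting, the velocity fields of the iterates are uniformly Lipschitz along all fine partitions of some time interval only in the Gaussian case.

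The instability of explicit schemes for parabolic equations is classical, but it does not account for the result. The linear iteration $u\mapsto u+h\Delta u$ converges on an infinite-dimensional space that contains all band-limited functions. We have to show that the nonlinearity of~\eqref{eqn:FE} leaves no such class. The proof turns the absence of folds into analyticity, in the spirit of Widder's theorem that sign conditions on all even derivatives make a function entire~\cite{W42}. The iterates are then continued to $\Cc^d$ through a growing family of convex domains, as is done for linear equations with Zerner's theorem~\cite[Section 9.4]{H90}. The main work is to exclude a first complex singularity. Its rescaled profile must be the Cauchy transform of a positive measure, and two explicit Euler steps show that this measure is zero.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the classification and reduces it to a continuation result, which is proved in Section~\ref{sec:entire}. Section~\ref{sec:sharp} shows that the threshold is sharp.

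\section{Basics and notations for forward Euler}\label{sec:prelim}

\subsection{Basic notations}
Throughout, $U,V_0\in\mathcal C^\infty(\R^d)$ and $\rho_0=e^{-V_0}$ is a probability density. We never use integrability of $e^{-U}$, so the heat flow $U=0$ is included. A function on $\R^d$ is \emph{entire} if it extends holomorphically to $\Cc^d$, and \emph{quadratic} if it is a polynomial of degree at most two. We call $(U,V_0)$ a \emph{Gaussian pair} if there is an orthogonal splitting $x=(x',x'')$, possibly trivial, such that
\[
U=P(x')+U_1(x'')\,,\qquad V_0=P_0(x')+U_1(x'')\,,\qquad P,P_0\text{ quadratic}.
\]

Points of $\Cc^d$ are written $z=x+iy$, and $z\cdot w=\sum z_jw_j$ is the bilinear product. We set $\langle x\rangle=(1+|x|^2)^{1/2}$ and denote the upper half-plane by $\Hh$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Schedules and the one-step identity}
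A \emph{schedule} is a finite sequence $\alpha=(h_0,\dots,h_{k-1})$ of positive steps. We write $0$ for the empty schedule, $\alpha h$ for $\alpha$ followed by the step $h$, and
\[
|\alpha|_p=\textstyle\sum_j h_j^p\,.
\]
The outcome of~\eqref{eqn:FE} along $\alpha$ is denoted by $\rho_\alpha$. When $\rho_\alpha=e^{-V_\alpha}$ with $V_\alpha$ smooth, we put
\[
W_\alpha=V_\alpha-U\,,\qquad T_{\alpha,h}=\Id+h\nabla W_\alpha\,.
\]
The step $h$ is \emph{regular} if $I+h\Hess[W_\alpha]\succeq cI$ on $\R^d$ for some $c>0$. In that case $T_{\alpha,h}$ is a diffeomorphism, $V_{\alpha h}$ is smooth, and a change of variables gives
\begin{equation}\label{eqn:J}
\det\big(I+h\Hess[W_\alpha]\big)=\exp\big(V_{\alpha h}\circ T_{\alpha,h}-V_\alpha\big)\,.
\end{equation}
A schedule is regular if all its steps are. The pair $(U,V_0)$ is \emph{$p$-safe} if, for some $\tau\in(0,1]$, every schedule with $|\alpha|_p<\tau$ is regular. Thus $1$-safety means that the scheme can be run up to some positive time with arbitrary steps.

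A schedule $\alpha h$ \emph{breaks down} if $\alpha$ is regular and $\rho_{\alpha h}$ has no density in $W^{1,1}_{\rm loc}(\R^d)$. This is the failure exhibited in~\cite{XL24}. The relative Fisher information of $\rho_{\alpha h}$ is then infinite, and there is no Wasserstein gradient with which to take another step; see~\cite[Theorem 10.4.9]{AGS08}.

\section{Breakdown for all non-Gaussian data}\label{sec:main}

\subsection{The classification}
The result rests on two propositions. The first says that an irregular step leads to a breakdown.

\begin{proposition}\label{prop:fold}
If $\alpha$ is regular and $\alpha h$ is not, then $\alpha h'$ breaks down for some $h'<2h$.
\end{proposition}

The second is the heart of the paper.

\begin{proposition}\label{prop:entire}
Let $1/2<p\le1$, and let $(U,V_0)$ be $p$-safe with constant $\tau$. If one of $U,V_0$ is entire, then $U$ and all $V_\alpha$ with $|\alpha|_p<\tau$ are entire.
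\end{proposition}

Together they give our theorem.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $1/2<p\le1$. Suppose that at least one of the smooth potentials $U,V_0$ is entire.
\begin{itemize}
\item If $(U,V_0)$ is a Gaussian pair, then it is $p$-safe.
\item Otherwise, for every $\tau>0$ there is a schedule with $\sum h_k^p<\tau$ that breaks down.
\end{itemize}
\end{theorem}

\begin{proof}
For a Gaussian pair the scheme acts only on $x'$. It sends a Gaussian factor with covariance $\Sigma$ to one with covariance $J\Sigma J$, where $J=I+h(\Sigma^{-1}-\Hess[P])$. This changes $\Sigma$ by $O(h)$ as long as $\Sigma$ is near its initial value. Hence all schedules of small total length are regular. Since $|\alpha|_1\le|\alpha|_p$ when $|\alpha|_p\le1$, the first claim follows.

For the second claim, by Proposition~\ref{prop:fold} it suffices to show that a $p$-safe pair is Gaussian. Below, $\alpha$ ranges over the schedules with $|\alpha|_p<\tau$, where $\tau$ is the safety constant.

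\emph{Each $W_\alpha$ is quadratic.} By Proposition~\ref{prop:entire}, identity~\eqref{eqn:J} holds on $\Cc^d$ for all small $h$. Its right side never vanishes, so the eigenvalues of $\Hess[W_\alpha](z)$ avoid a fixed ray $(-\infty,-C]$. Let $\phi$ map the complement of this ray conformally onto the unit disc. The functions $\operatorname{tr}\phi(\Hess[W_\alpha](z))^k$ are entire and bounded, so the eigenvalues do not depend on $z$. On $\R^d$ the Hessian is real symmetric and therefore bounded, and $\Delta W_\alpha$ is constant. The entries of the Hessian are thus bounded harmonic functions, hence constants.

\emph{The potentials split.} Write $\nabla W_\alpha=Hx+g$, and define the subspace
\[
X=\{e\in\R^d:\ \partial_eU\text{ is affine}\}\,.
\]
By~\eqref{eqn:J}, $U\circ T_{\alpha,h}-U$ is quadratic for small $h$. By analyticity it is quadratic for all real $h$. If $He=\lambda e$ with $\lambda\neq0$, the choice $h=-1/\lambda$ makes $U\circ T_{\alpha,h}$ constant along $e$. So the range of $H$ lies in $X$, for every $\alpha$. Differentiating~\eqref{eqn:J} at $h=0$ gives
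\begin{equation}\label{eqn:Z}
Z:=\nabla U\cdot\nabla W_\alpha=\operatorname{tr}H-|\nabla W_\alpha|^2-\partial_hW_{\alpha h}\big|_{h=0}\,.
\end{equation}
Hence $Z$ is quadratic and the range of $\Hess[Z]$ lies in $X$. Consider $q=\partial_gU=Z-Hx\cdot\nabla U$. For $e\in X$ the derivative $\partial_eq$ is constant. For $f,f'\perp X$ we have $\partial_f\partial_{f'}q=-Hx\cdot\nabla\partial_f\partial_{f'}U=0$. So $q$ is affine, that is, $g\in X$.

Consequently the span $Y$ of all values of all the $\nabla W_\alpha$ lies in $X$, and $\Hess[U]e$ is constant for $e\in Y$. The gradient of the right side of~\eqref{eqn:Z} lies in $Y$, and so does $H\nabla U$. Therefore $\Hess[U]\nabla W_\alpha=\nabla Z-H\nabla U\in Y$, and $\Hess[U]$ preserves $Y$. Since $W_0$ is quadratic and constant along $Y^\perp$, the splitting $Y\oplus Y^\perp$ shows that $(U,V_0)$ is a Gaussian pair.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fold}]
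Let $\lambda(x)$ be the least eigenvalue of $\Hess[W_\alpha](x)$. The open set $\{\lambda<-1/(2h)\}$ is nonempty. On the open subset where the multiplicity of $\lambda$ is smallest, $\lambda$ is smooth. There it is either locally constant or has a regular point. In both cases $\lambda=-1/h'$ on a piece $\Sigma$ of a smooth hypersurface, for some $0<h'<2h$. Thus $T=T_{\alpha,h'}$ has singular differential on $\Sigma$.

Shrink $\Sigma$ so that $T|_\Sigma$ has constant rank $k$. Choose coordinates $u$ on a small box around a point of $T(\Sigma)$ in which $T(\Sigma)\subset\{u_1=\dots=u_{d-k}=0\}$. Suppose that $\rho_{\alpha h'}$ has a density $f\in W^{1,1}$ on the box. Then $\operatorname{ess\,sup}_{u_1}f$ is integrable in the other variables, so within the box
\[
\rho_{\alpha h'}(|u_1|<\eps)=O(\eps)\,,\qquad\rho_{\alpha h'}(|u_1|<\eps,\,|u_2|<\eps)=o(\eps)\,.
\]
If $k\le d-2$, the second set contains the image of a $c\eps$-neighborhood of a fixed piece of $\Sigma$. Its mass is then at least $c\eps$, a contradiction. If $k=d-1$, the range of the differential of $T$ on $\Sigma$ is tangent to $T(\Sigma)$, so $u_1\circ T$ vanishes to second order on $\Sigma$. The first set then has mass at least $c\sqrt\eps$, again a contradiction.
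\end{proof}

\subsection{Examples}

\subsubsection*{Example 1: Gaussian initialization}
If $\rho_0$ is Gaussian, Theorem~\ref{thm:main} applies to every smooth $U$, and the pair is safe only when $U$ is quadratic. Breakdown in arbitrarily short time therefore occurs for nontrivial Gaussian mixtures and logistic regression posteriors. It also occurs for any nonzero $\mathcal C_c^\infty$ perturbation of a quadratic potential, however small.

\subsubsection*{Example 2: Gaussian target and heat flow}
If $U$ is quadratic or zero, the theorem applies to every smooth positive $\rho_0$. The pair is safe only when $\rho_0$ is Gaussian.

\subsubsection*{Example 3: The torus}
The proof of Proposition~\ref{prop:entire} uses $\int\rho_\alpha=1$ only to bound the mass of bounded sets. It therefore applies to periodic potentials, for which the mass of a cell is conserved. A periodic quadratic $W_0$ is constant, so under the hypotheses of the theorem only the equilibrium is safe on the torus. In particular, the breakdown is not an effect of the tails.

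\section{Safe data are entire}\label{sec:entire}
We now prove Proposition~\ref{prop:entire}. It is enough to show that $W_0$ is entire. Then $U$ is entire, and the same statement applies to each safe pair $(U,V_\alpha)$. Let $\Theta$ be whichever of $U,V_0$ is assumed entire. With $\theta=0$ or $\theta=1$ respectively,
\begin{equation}\label{eqn:Theta}
U=\Theta-\theta W_0\,,\qquad V_\alpha=W_\alpha+\Theta-\theta W_0\,.
\end{equation}

\subsection{Absence of folds forces analyticity}

\begin{proposition}\label{prop:lip}
For every $R\ge1$ there are $\tau_R\in(0,\tau/2)$ and $C$ such that $|V_\alpha|+|\nabla V_\alpha|\le C$ on the ball $B_R\subset\R^d$ whenever $|\alpha|_p\le\tau_R$.
\end{proposition}

\begin{proof}
If $|\alpha|_p<\tau/2$, a further step $(\tau/2)^{1/p}$ is regular, so $\Hess[W_\alpha]\succeq-(2/\tau)^{1/p}I$. Take smooth probability densities $\varphi_j$ supported in the unit balls around the vertices of $[-2R-1,2R+1]^d$, and a ball $B$ containing these unit balls. On $B$ the function $V_\alpha+C_0|x|^2$ is convex, with $C_0$ independent of $\alpha$. Let $a=\frac12\min_j\int\varphi_j\rho_0$, and suppose that
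\begin{equation}\label{eqn:mass}
\textstyle\int\varphi_j\rho_\alpha\ge a\quad\text{for all }j\,.
\end{equation}

Then $V_\alpha\le-\ln a$ at one point of each support. The convex hull of these points contains $B_{2R}$, so $V_\alpha\le C$ on $B_{2R}$. For $x\in B$ it follows that $V_\alpha\le V_\alpha(x)/2+C$ on $(x+B_{2R})/2$. This ball has mass at most one, so $V_\alpha\ge-C$ on $B$. Semiconvexity now bounds $\nabla V_\alpha$ on $B_R$.

It remains to propagate~\eqref{eqn:mass}. The function $\rho_\alpha e^{-C_0|x|^2}$ is bounded and log-concave on $B$. Its variation along any chord is at most twice its supremum. Thus $\int_B|\nabla\rho_\alpha|\le C$ and $\int_B|\nabla W_\alpha|\rho_\alpha\le C$, which gives
\[
\int\varphi_j\rho_{\alpha h}\ge\int_B(\varphi_j\circ T_{\alpha,h})\rho_\alpha\ge\int\varphi_j\rho_\alpha-Ch\,.
\]
By induction on the number of steps,~\eqref{eqn:mass} holds as long as $|\alpha|_p<\min(\tau/2,a/C)$.
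\end{proof}

Identity~\eqref{eqn:J} can be read as an elliptic equation for $W_\alpha$ whose right side involves the next iterate. We use it to bound all derivatives, by the classical method of majorants on nested domains; see for instance~\cite{F58}. The estimate will be needed at both real and complex points.

A \emph{state} is a pair $(\alpha,z)$, where $z$ is either a real point or a complex point to which $W_\alpha$ and $U$ have been continued holomorphically. We allow three \emph{moves} from $(\alpha,z)$:
\begin{itemize}
\item to $(\alpha,z+\xi)$ with $\xi\in\R^d$, a move of length $|\xi|$;
\item to $(\alpha h,T_{\alpha,h}(z))$, a move of length $\sqrt h$;
\item to $(0,z)$, a move of length zero.
\end{itemize}
Write $[f]_k=\sum_{|\beta|=k}|\partial^\beta f|/\beta!$.

\begin{proposition}\label{prop:reg}
For every $\Lambda\ge1$ there are $A\ge1$ and $\eps\in(0,1)$, depending only on $d$ and $\Lambda$, with the following property. Let $r>0$, and let $\mathcal G$ be a set of states. Suppose that for all $(\alpha,z)\in\mathcal G$, $0<h\le r^2$ and $k\ge1$, identity~\eqref{eqn:J} holds near $z$ and
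\[
r[W_\alpha]_1(z)\le\eps\,,\qquad\big|\det(I+h\Hess[W_\alpha](z))\big|\le\Lambda\,,\qquad r^k[\Theta]_k(z)\le\eps/k^2\,.
\]
If all sequences of moves of total length at most $r$ from $(\alpha,z)$ stay in $\mathcal G$, then $[W_\alpha]_k(z)\le(A/r)^k$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Rescaling $z$ by $r$ and $h$ by $r^2$, we may take $r=1$. Call a state \emph{$\delta$-good} if all sequences of moves of total length at most $\delta$ from it stay in $\mathcal G$. We prove by induction on $m$ that, for $0<\delta\le1$, all $\delta$-good states satisfy
\begin{equation}\label{eqn:ind}
[W_\alpha]_k(z)\le\eps k^{-2}(A/\delta)^k\,,\qquad1\le k\le m\,.
\end{equation}
The case $m=1$ follows from the hypothesis. We will have $4d\eps A^2\le1$, and in this proof $C$ depends only on $d$.

Assume~\eqref{eqn:ind}, and fix a $\delta$-good state $(\alpha,z)$. Set $\ell=\delta/(4m)$ and $\lambda=A/(\delta-2\ell)$, so that $m\lambda\le A/(2\ell)$ and $\lambda^m\le2(A/\delta)^m$. Let $z'=z+\xi$ with $\xi$ real and $|\xi|\le\ell$. Let $h\le\ell^2$ and $T=T_{\alpha,h}$. The states $(\alpha,z')$, $(\alpha h,Tz')$, $(0,z')$ and $(0,Tz')$ are $(\delta-2\ell)$-good. By~\eqref{eqn:Theta}, both $[V_\alpha]_k(z')$ and $[V_{\alpha h}]_k(Tz')$ are at most $3\eps\lambda^k/k^2$ for $1\le k\le m$. For $k=1$ they are at most $3\eps$.

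On polynomials in $\zeta$, modulo terms of degree greater than $m$, use the norm
\[
\|f\|=16\max_{0\le k\le m}(k+1)^2\lambda^{-k}[f]_k(0)\,.
\]
It is submultiplicative, since $\sum_{i+j=k}(i+1)^{-2}(j+1)^{-2}\le16(k+1)^{-2}$. Also $\|\partial_jf\|\le m\lambda\|f\|$ if $\deg f\le m$. Let $g_0$ and $g$ be the Taylor polynomials of degree $m$, without constant terms, of $V_\alpha$ at $z'$ and of $V_{\alpha h}$ at $Tz'$. Their norms are at most $C\eps$.

Expand $T(z'+\zeta)-Tz'=\zeta+q+\tilde q$, where $q$ has degree less than $m$ and $\tilde q$ is the part of $h\nabla W_\alpha(z'+\zeta)$ of degree $m$. By~\eqref{eqn:ind}, $\|q_j\|\le16h\eps m\lambda$. Hence $m\lambda\sum_j\|q_j\|\le4d\eps A^2\le1$, and
\[
\|g(\zeta+q)\|=\Big\|\sum_\beta\partial^\beta g\,\frac{q^\beta}{\beta!}\Big\|\le e\|g\|\,,\qquad\big\|e^{g(\zeta+q)-g_0}-1\big\|\le C\eps\,.
\]
Restoring $\tilde q$ only adds $\nabla g(0)\cdot\tilde q$ to the exponential. So~\eqref{eqn:J} shows that $J_h=\det(I+h\Hess[W_\alpha])$ satisfies
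\[
[J_h]_m(z')\le C\Lambda\eps\Big(\lambda^m/m^2+\ell^2(m+1)[W_\alpha]_{m+1}(z')\Big)\,.
\]

Now $J_h$ is a polynomial of degree at most $d$ in $h$, with linear coefficient $\Delta W_\alpha$. Therefore $\Delta W_\alpha=\ell^{-2}\sum_{j=0}^dc_jJ_{j\ell^2/d}$, with real $c_j$ depending only on $d$. We use the interior estimate
\[
|\nabla f(z)|\le C\big(\ell^{-1}\sup|f|+\ell\sup|\Delta f|\big)
\]
on the real ball of radius $\ell$ around $z$~\cite[Theorem 3.9]{GT01}. By duality it holds for $f$ with values in any normed space. Applying it to $(\partial^\beta W_\alpha/\beta!)_{|\beta|=m}$ with the $\ell^1$ norm, we obtain
\begin{equation}\label{eqn:absorb}
[W_\alpha]_{m+1}(z)\le C_1\Lambda\eps\Big(\frac{A^m}{(m+1)^2\delta^{m+1}}+\sup_{|\xi|\le\delta/(4m)}[W_\alpha]_{m+1}(z+\xi)\Big)\,,
\end{equation}
where $C_1=C_1(d)\ge1$.

Let $N=\max_{|\xi|\le\delta}(\delta-|\xi|)^{m+1}[W_\alpha]_{m+1}(z+\xi)$, which is finite. The state $(\alpha,z+\xi)$ is $(\delta-|\xi|)$-good. Applying~\eqref{eqn:absorb} to it gives $N\le C_1\Lambda\eps\big(A^m(m+1)^{-2}+2N\big)$. Choose $A=2C_1\Lambda$ and $\eps=1/(4dA^2)$. Then $N\le\eps A^{m+1}(m+1)^{-2}$, which completes the induction.
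\end{proof}

We first apply this at real points. By Proposition~\ref{prop:lip} and~\eqref{eqn:J}, the hypotheses hold for
\[
\mathcal G=\{(\alpha,x):|\alpha|_p\le\tau_{R+2}/2,\ |x|\le R+1\}
\]
with a fixed $\Lambda$ and all small $r$. For small $r$, moves of total length at most $r$ that start from $|\alpha|_p\le\tau_{R+2}/4$, $|x|\le R$ stay in $\mathcal G$. So for each $R$ there are $\tau_*\in(0,\tau/2)$ and $b\in(0,1)$ such that the $W_\alpha$ with $|\alpha|_p\le\tau_*$ extend holomorphically, with uniformly bounded gradients, to
\begin{equation}\label{eqn:tube}
\{|x|<R,\ |y|<2b\}\,.
\end{equation}
In particular $U$ and $V_0$ are real analytic on $\R^d$. By the implicit function theorem, each $V_{\alpha h}(x)$ is then real analytic in $(h,x)$ for $|\alpha h|_p<\tau$.

\subsection{Continuation to the complex domain}
Let $A$ be the constant of Proposition~\ref{prop:reg} for $\Lambda=2$, and set $\eta=1/(12A)$. Fix $S>1$, and take $\tau_*$ and $b$ as above for $R=S/\eta$. Let $\chi(y)=|y|$ for $|y|\ge b$, and $\chi(y)=(|y|^2+b^2)/(2b)$ otherwise. For $s\in[0,S]$ define the \emph{depth}
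\[
D(\alpha,z)=s-L|\alpha|_p-\chi(y)-\eta\langle x\rangle\,,\qquad L=S/\tau_*\,.
\]
It is concave and $2$-Lipschitz in $z$, and largest at $z=0$. Positive depth implies $|\alpha|_p<\tau_*$ and $|x|<R$. With the bounded Lipschitz field $n(z)=-\nabla\chi(y)-i\eta x/\langle x\rangle$,
\begin{equation}\label{eqn:taylorD}
D(\alpha,z+\zeta)=D(\alpha,z)+\im(n(z)\cdot\zeta)+O(|\zeta|^2)\,.
\end{equation}
At a point with $|y|\ge b$ we write
\[
\kappa=n\cdot n\,,\qquad a=n/\kappa\,.
\]
There $\re\kappa\ge1/2$ and $n\cdot a=1$. A vector $t\in\Cc^d$ with $n\cdot t=0$ is called \emph{tangential}.

We say that $s$ is \emph{reached} if each $W_\alpha$ extends holomorphically to $\{D(\alpha,\cdot)>0\}$ and
\[
M(r):=\sup\{|\nabla W_\alpha(z)|:\ D(\alpha,z)\ge r\}<\infty\qquad\text{for all }r>0\,.
\]
The supremum is over both $\alpha$ and $z$. By~\eqref{eqn:Theta}, $U$ and $V_\alpha$ then extend to the same set. The reached values form a closed interval containing $0$. We will show that $S$ is reached. Until the end of this section, suppose that the largest reached value $s$ is less than $S$.

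\begin{proposition}\label{prop:segment}
Suppose that $D(\alpha,z)>0$ and that $D(\alpha h',T_{\alpha,h'}(z))>0$ for all $0<h'\le h$. Then~\eqref{eqn:J} holds near $z$. In particular, $I+h\Hess[W_\alpha](z)$ is invertible.
\end{proposition}

\begin{proof}
We first show that $f(h,w)=V_{\alpha h}(w)$ is jointly analytic where the depth is positive. This is the argument for separately analytic functions of Bernstein and Siciak~\cite{S69}. Fix $h_1>0$ and a nonempty set $O=\{D(\alpha h_1,\cdot)>c\}$. For real $h$ near $h_1$, the functions $f(h,\cdot)$ are holomorphic and uniformly bounded on $O$. We know that $f$ extends holomorphically near $(h_1,0)$.

Suppose that $f$ extends near $(h_1,w)$, and that $O$ contains the polydisc of radius $\sigma$ around $w$. The Taylor coefficients $f_\beta(h)$ at $w$ are bounded by $C\sigma_0^{-|\beta|}$ on a complex disc around $h_1$, for some $\sigma_0>0$. On its real diameter they are bounded by $C\sigma^{-|\beta|}$. By the two-constants theorem they are bounded by $C(\sigma/2)^{-|\beta|}$ on a smaller disc independent of $\beta$. So $f$ extends near $(h_1,w')$ for all $w'$ in the polydisc of radius $\sigma/2$. By connectedness it extends near $\{h_1\}\times O$.

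At points near $z$, both sides of~\eqref{eqn:J} are therefore analytic in the step $h'\in(0,h]$. For small $h'$ they agree, by the identity theorem on a neighborhood of the segment $[0,z]$. Hence they agree at $h'=h$.
\end{proof}

The next estimate limits the growth of the velocity near the boundary. It also shows that the inward component grows more slowly, since a fast inward motion would create a complex fold. Fix $\gamma\in(3/4,1)$ with $p(1+\gamma)>1$, which is possible because $p>1/2$.

\begin{proposition}\label{prop:growth}
There is a constant $C$ such that, whenever $D=D(\alpha,z)>0$,
\[
|\nabla W_\alpha(z)|\le CD^{-1}\,,\qquad\im\big(n(z)\cdot\nabla W_\alpha(z)\big)\le CD^{-\gamma}\,.
\]
\end{proposition}

\begin{proof}
For a schedule $\alpha$ and $r_0>0$, put $v=\nabla W_\alpha$, $N(z)=\im(n(z)\cdot v(z))$ and $\delta=D(\alpha,\cdot)-r_0$. Define the finite quantities
\[
Q=\max_{\delta\ge0}\delta|v|\,,\qquad K=\max_{\delta\ge0}\delta^\gamma N\,.
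\]
We must bound them independently of $\alpha$ and $r_0$. Suppose that $\max(Q,K)\to\infty$ along a sequence of choices. Let $z_0$ attain the larger of the two, and set $\ell=\delta(z_0)$. Then $|v(z_0)|\to\infty$. Hence $\ell\to0$, and $|\im z_0|\ge2b$ by~\eqref{eqn:tube}. In this proof $n$, $a$ and tangential vectors refer to $z_0$. Passing to a subsequence, we are in one of two cases.

\emph{Case 1: $Q\le K$.} Set
\[
N_0=K\ell^{-\gamma}\,,\qquad z(w)=z_0+\ell(w-i)a\,,\qquad G(w)=n\cdot v(z(w))/N_0\,,
\]
on the rectangle $|\re w|\le\ell^{-1/4}+1$, $|\im w-1|\le1/2$. For tangential $t$,~\eqref{eqn:taylorD} gives
\begin{equation}\label{eqn:depth1}
\delta(z(w)+t)=\ell\im w+O(\ell^{3/2}+|t|^2)\,.
\end{equation}
Hence $|v(z(w))|/N_0\le C\ell^{\gamma-1}$. Since $n(z(w))-n=O(\ell^{3/4})$, we get
\begin{equation}\label{eqn:G}
|G|\le C\ell^{\gamma-1}\,,\qquad\im G(w)=\frac{N(z(w))}{N_0}+o(1)\le(\im w)^{-\gamma}+o(1)\,.
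\end{equation}
Also $\im G(i)=1$.

Fix a small $\sigma>0$. Let $\mathcal I$ be the component containing $i$ of the set of $w$ with $\im w=1$, $|\re w|\le\ell^{-1/4}$ and $\im G(w)\ge1-\sigma^2$. Consider the harmonic function $\im G(w)-1+\gamma(\im w-1)$ on the disc of radius $\sigma$ around a point of $\mathcal I$. It is at most $C\sigma^2+o(1)$ on the disc, and at least $-\sigma^2$ at the center. Harnack's inequality bounds its gradient at the center by $C\sigma+o(1)$. For $\sigma$ small we therefore have
\[
|G'+\gamma|\le\gamma/2\qquad\text{on }\mathcal I\,.
\]
So $\re G$ decreases along $\mathcal I$ at rate at least $\gamma/2$. By~\eqref{eqn:G}, the length of $\mathcal I$ is $O(\ell^{\gamma-1})=o(\ell^{-1/4})$. Thus $\im G=1-\sigma^2$ at both endpoints. By the mean value theorem, $\mathcal I$ contains a point where $\im G'\ge c\ell^{1-\gamma}$ and a point where $\im G'\le-c\ell^{1-\gamma}$.

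For $w\in\mathcal I$ let $H=(\ell/N_0)\Hess[W_\alpha](z(w))$. By~\eqref{eqn:depth1} and Cauchy's estimate on tangential discs of radius $c\sqrt\ell$, we have $|Ht|\le C\ell^{\gamma-1/2}|t|$ for tangential $t$. The rank-one projection $\Pi=an^{\top}$ is symmetric and bounded, and $I-\Pi$ has tangential range. Since $H$ is symmetric,
\[
H=\Pi H\Pi+O(\ell^{\gamma-1/2})=G'(w)\Pi+O(\ell^{\gamma-1/2})\,.
\]
So $H$ has a simple eigenvalue $\mu(w)=G'(w)+O(\ell^{\gamma-1/2})$, continuous on $\mathcal I$. As $\gamma>3/4$, the error is $o(\ell^{1-\gamma})$, and $\im\mu$ changes sign on $\mathcal I$. Hence $\mu(w)$ is real and negative for some $w\in\mathcal I$.

At $z=z(w)$ the matrix $I+h\Hess[W_\alpha]$ is singular for $h=\ell/(N_0|\mu|)\le C\ell^{1+\gamma}/K$. On the other hand, $N(z)>0$ and $h|v(z)|\le C\ell^\gamma$. For all $h'\le h$,~\eqref{eqn:taylorD} then gives
\[
D(\alpha h',T_{\alpha,h'}(z))\ge\ell/2-C\ell^{2\gamma}-C\ell^{p(1+\gamma)}>0\,.
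\]
This contradicts Proposition~\ref{prop:segment}.

\emph{Case 2: $K<Q$.} Now set $z(w)=z_0+(w-i\ell/2)a$. For tangential $t$,
\begin{equation}\label{eqn:depth2}
\delta(z(w)+t)\ge\ell/4+\im w-C(|w|^2+|t|^2)\,.
\end{equation}
Cauchy's estimate gives $|\Hess[W_\alpha](z(iu))t|\le CQu^{-3/2}|t|$ for $\ell/2\le u\le c$. Integrating in $u$ and using the symmetry of the Hessian, we find $|t\cdot v(z_0)|\le CQ\ell^{-1/2}|t|$. Since $|v(z_0)|=Q/\ell$, it follows that
\begin{equation}\label{eqn:normal}
\ell\,|n\cdot v(z_0)|\ge cQ\,.
\end{equation}

Choose $\nu>0$ with $\gamma':=\gamma(1+\nu)<1$, and note that $\nu<1/3$. On a half-disc $\{\zeta\in\Hh:|\zeta|<\sigma\}$ define
\[
\varphi(\zeta)=\zeta-i(\zeta/i)^{1+\nu}\,,\qquad f(\zeta)=n\cdot v\big(z(\varphi(\zeta))\big)\,.
\]
The constants below do not depend on the small number $\sigma$. With $\omega=\arg(\zeta/i)$,
\[
\im\varphi\ge|\zeta|^{1+\nu}\big(2\cos\omega-\cos((1+\nu)\omega)\big)\ge c|\zeta|^{1+\nu}\,.
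\]
By~\eqref{eqn:depth2}, $\delta\ge\ell/4+c|\zeta|^{1+\nu}$ at $z(\varphi(\zeta))$. So $f$ is well defined, and
\[
\im f\le Q\delta^{-\gamma}+C(|\zeta|+\ell)Q/\delta\le CQ|\zeta|^{-\gamma'}\,.
\]
Because $\gamma'<1$, the function $\tilde f=f-iC'Q(\zeta/i)^{-\gamma'}$ has $\im\tilde f\le0$ for a suitable $C'$. The Schwarz lemma on the disc with diameter $[0,i\sigma]$ yields $|\tilde f(iu)|\le(\sigma/u)|\tilde f(i\sigma/2)|$ for $0<u\le\sigma/2$. Take $u\in[\ell/2,\ell]$ with $\varphi(iu)=i\ell/2$. Then
\[
\ell\,|n\cdot v(z_0)|\le CQ\big(\ell^{1-\gamma'}+\sigma^{1-\gamma'}\big)+CM(c\sigma^{1+\nu})\,.
\]
For a fixed small $\sigma$, this contradicts~\eqref{eqn:normal} as $Q\to\infty$.
\end{proof}

\subsection{Two Euler steps exclude a singularity}

\begin{proposition}\label{prop:small}
We have $rM(r)\to0$ as $r\to0$.
\end{proposition}

\begin{proof}
Suppose not. By Proposition~\ref{prop:growth} there are states $(\alpha_j,z_j)$ such that
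\begin{equation}\label{eqn:bad}
\ell_j=D(\alpha_j,z_j)\to0\,,\qquad\ell_j|\nabla W_{\alpha_j}(z_j)|\ge c\,.
\end{equation}
We may assume that $z_j\to z_*$, where $|\im z_*|\ge2b$. In this proof $n$, $\kappa$ and $a$ refer to $z_*$.

\emph{Profiles.} A \emph{frame} is any sequence $(\alpha_j,q_j,\ell_j)$ with $q_j\to z_*$, $\ell_j\to0^+$ and $D(\alpha_j,q_j)=o(\ell_j)$. For a frame,
\[
D(\alpha_j,q_j+\ell_j\zeta)=\ell_j\big(\im(n\cdot\zeta)+o(1)\big)
\]
locally uniformly in $\zeta$. By Proposition~\ref{prop:growth} and Montel's theorem, a subsequence of $\ell_j\nabla W_{\alpha_j}(q_j+\ell_j\zeta)$ converges locally uniformly on the half-space $\im(n\cdot\zeta)>0$. The limit $g$ satisfies $|g|\le C/\im(n\cdot\zeta)$ and $\im(n\cdot g)\le0$.

By Liouville's theorem $g$ is constant on each complex hyperplane $n\cdot\zeta=w$. Its Jacobian is symmetric, so $\rd g/\rd w$ is parallel to $n$. Also $g\to0$ as $\im w\to\infty$. Hence
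\[
g(\zeta)=G(n\cdot\zeta)a\,,\qquad\text{with}\quad\im G\le0\,,\quad|G(w)|\le C/\im w\quad\text{on }\Hh\,.
\]
By Nevanlinna's theorem~\cite[Chapter 3]{A65}, a holomorphic function with these two properties has the form $G(w)=\int_\R(w-\xi)^{-1}\rd\mu(\xi)$ for a finite measure $\mu\ge0$. The same argument applies to $W_0$ at the same points, because $D(0,\cdot)\ge D(\alpha_j,\cdot)$. By~\eqref{eqn:Theta}, along a further subsequence $\ell_j\nabla U(q_j+\ell_j\zeta)\to-B(n\cdot\zeta)a$, where $B$ is also such a Cauchy transform.

Let $\mathcal L$ be the set of all pairs $(G,B)$ obtained from frames. By~\eqref{eqn:bad}, the frame $(\alpha_j,z_j-i\ell_ja,\ell_j)$ gives a pair with $G(i)\ne0$.

\emph{Rescaling.} A diagonal argument shows that $\mathcal L$ is closed under locally uniform limits. For $\xi\in\R$ and $\lambda>0$, the frame $(\alpha_j,q_j+\ell_j\xi a,\lambda\ell_j)$ replaces $G(w)$ by $\lambda G(\xi+\lambda w)$, and likewise for $B$. This function tends to $\mu(\R)/w$ as $\lambda\to\infty$, and to $\mu(\{\xi\})/w$ as $\lambda\to0$.

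\emph{Stepping.} Let $h>0$ and $h_j=h\ell_j^2$. Since $p>1/2$, we have $h_j^p=o(\ell_j)$, so $(\alpha_jh_j,q_j,\ell_j)$ is again a frame. It gives a pair $(G^+,B)\in\mathcal L$. In the variable $w=n\cdot\zeta$ the maps $T_{\alpha_j,h_j}$ converge to $T(w)=w+hG(w)$, and their Jacobian determinants converge to $T'(w)$. If $w$ and $T(w)$ lie in $\Hh$, so does the segment between them, and Proposition~\ref{prop:segment} applies for large $j$. Differentiate~\eqref{eqn:J} in the direction $a$, use $a\cdot a=1/\kappa$, and pass to the limit. At such $w$ we obtain
\begin{equation}\label{eqn:limit}
\kappa T''=T'\Big(T'\,(G^+-B)\circ T-(G-B)\Big)\,.
\end{equation}

\emph{The contradiction.} Rescaling with $\lambda\to\infty$ shows that $\mathcal L$ contains $(\sigma/w,\sigma'/w)$ for some $\sigma>0$ and $\sigma'\ge0$. Take the step $h=1/\sigma$. Then $T(w)=w+1/w$ maps $\{w\in\Hh:|w|>1\}$ conformally onto $\Hh$, and~\eqref{eqn:limit} reads
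\begin{equation}\label{eqn:explicit}
G^+(T(w))=\frac{\sigma'}{T(w)}+\frac{(\sigma-\sigma')w}{w^2-1}+\frac{2\kappa w}{(w^2-1)^2}\,.
\end{equation}
As $w\to1$ we have $(T(w)-2)\,G^+(T(w))\to\kappa/2$. So the measure of $G^+$ has an atom of mass $\kappa/2$ at the point $2$. In particular, $\kappa$ is real and positive. Rescaling at $\xi=2$ with $\lambda\to0$ gives $(\kappa/(2w),0)\in\mathcal L$.

We may therefore use~\eqref{eqn:explicit} once more, with $\sigma=\kappa/2$ and $\sigma'=0$. At $w=i\sqrt2$ it gives
\[
G^+(i/\sqrt2)=i\sqrt2\,\kappa\Big(-\frac16+\frac29\Big)=\frac{i\sqrt2\,\kappa}{18}\,.
\]
This contradicts $\im G^+\le0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entire}]
For small $r$ let $\mathcal G=\{(\alpha,z):D(\alpha,z)\ge2\eta r\}$. By Proposition~\ref{prop:small} and Cauchy's estimate, $\nabla W_\alpha=o(r^{-1})$ and $\Hess[W_\alpha]=o(r^{-2})$ uniformly on $\mathcal G$. Steps $h\le r^2$ from $\mathcal G$ change the depth by $o(r)$, so~\eqref{eqn:J} holds for them by Proposition~\ref{prop:segment}. Thus $\mathcal G$ satisfies the hypotheses of Proposition~\ref{prop:reg} with $\Lambda=2$.

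Moves of total length at most $r$, each made from a state in $\mathcal G$, lower the depth by at most
\[
\eta r+2r^2M(2\eta r)+Lr^{2p}\le2\eta r\,.
\]
By induction, such moves never leave $\mathcal G$ if they start at depth at least $4\eta r$. Proposition~\ref{prop:reg} then continues $W_\alpha$, by its Taylor series, to the neighborhood of radius $r/(2A)=6\eta r$ of the convex set $\{D(\alpha,\cdot)\ge4\eta r\}$. The gradients there are bounded uniformly in $\alpha$.

Fix $r$ so small that also $5\eta r\le b$ and $s+\eta r\le S$, and consider a point of depth greater than $-\eta r$. If $|y|<2b$, it lies in the set~\eqref{eqn:tube}. Otherwise, shortening $y$ by $5\eta r$ raises the depth above $4\eta r$, so the point lies in the neighborhood just constructed. The continuations agree, because their domains are convex and contain $0$ when nonempty. Hence $s+\eta r$ is reached, contrary to the choice of $s$.

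So $S$ is reached, and $W_0$ is holomorphic on $\{|y|+\eta\langle x\rangle<S-1\}$. Since $S$ is arbitrary and $\eta$ depends only on $d$, the function $W_0$ is entire.
\end{proof}

\section{The exponent $1/2$ is sharp}\label{sec:sharp}
The proof above used $p>1/2$ to make steps of size $\ell^2$ negligible at distance $\ell$ from a singularity. At $p=1/2$ the conclusion itself fails.

\begin{proposition}\label{prop:sharp}
Let $0<\sigma\le1\le M$. Suppose that $U$ and $V_0$ are holomorphic on $\{|y|<\sigma\langle x\rangle\}$, and that $|\nabla U|,|\nabla V_0|\le M\langle x\rangle$ there. Then there is $K=K(d,M)$ such that every schedule with $\sum\sqrt{h_k}<\sigma/K$ is regular.
\end{proposition}

\begin{proof}
Set $r_k(z)=\sigma-K\sum_{j<k}\sqrt{h_j}-|y|/\langle x\rangle$. We show by induction that $\nabla V_k$ is holomorphic on $\{r_k>0\}$, with $|\nabla V_k|\le M\langle x\rangle/r_k$. This holds for $k=0$. Below, $C$ and $c$ depend only on $d$.

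Let $r_{k+1}(w)>0$. Write $r=r_k(w)>K\sqrt{h_k}$, $X=\langle\re w\rangle$ and $t=Mh_k/r^2\le M/K^2$. On a ball of radius $crX$ around $w$, the induction hypothesis and Cauchy's estimates give
\[
h_k|\nabla W_k|\le CtrX\,,\qquad h_k|\nabla^2W_k|\le Ct\,,\qquad h_k|\nabla^3W_k|\le Ct/(rX)\,.
\]
Take $K$ large. The second bound, used at all real $w$, shows that the step is regular. By contraction, the equation $z+h_k\nabla W_k(z)=w$ has a unique solution in the ball. It is holomorphic in $w$, it is real for real $w$, and $|z-w|\le CtrX$. With $J=I+h_k\Hess[W_k]$, the differentiated form of~\eqref{eqn:J},
\[
\nabla V_{k+1}(w)=J^{-1}\big(\nabla V_k+\nabla\ln\det J\big)(z)\,,
\]
then defines the required continuation. If $K^2\ge CM$, we have $Ct\le K\sqrt{h_k}/r$, and so
\[
|\nabla V_{k+1}(w)|\le\frac{MX}{r}(1+Ct)\le\frac{MX}{r-K\sqrt{h_k}}=\frac{MX}{r_{k+1}(w)}\,.\qedhere
\]
\end{proof}

For instance, let the target be the standard Gaussian on $\R$, and let $\rho_0$ be the equal mixture of $\mathcal N(1,1)$ and $\mathcal N(-1,1)$. Then $V_0'=x-\tanh x$, and Proposition~\ref{prop:sharp} applies with $\sigma=1/2$. This pair is $1/2$-safe, and by Theorem~\ref{thm:main} it is not $p$-safe for any $p>1/2$. With a constant step $h$, the proposition guarantees a number of steps of order $h^{-1/2}$, which covers a time of order $\sqrt h$. By Theorem~\ref{thm:main}, no condition on the mesh alone can extend this guarantee to a fixed time interval.

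\end{document}
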